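# The Price of One Hidden Layer – Exponential Lower Bounds for ParFam

Claude

*Autonomous unpublished manuscript*

## Abstract

ParFam turns symbolic regression into continuous optimization by placing one layer of base functions between two rational layers. Its expressivity has been measured by counting the *shallow* expression trees, those without nested unary operators, with no limit on width or degree. We bound the number of parameters this count requires. We consider exact representation of trees with generic constants, a fixed number of variables, and the unary operators $\sqrt{\cdot}$, $\exp$ and optionally $\sin,\cos,\log$.

Almost every shallow tree of complexity $l$ needs $2^{\Theta(l)}$ non-zero parameters. This holds even if the base functions are chosen for the target from a class containing all meromorphic functions, real powers and the logarithm. For the five standard base functions, the worst case is $2^{l/3}$ up to a polynomial factor. With these functions, two hidden layers give a local representation with $2^{O(\sqrt l)}$ parameters, but at every fixed depth almost every shallow tree needs superpolynomially many.

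## 1 Introduction

Symbolic regression (SR) searches for a short formula that explains given data. The number of candidates grows exponentially with their complexity $l$, the number of operations. A continuous method replaces this search by the optimization of one parametric family, which should contain many formulas and have few parameters.

Scholl et al. [1] proposed such a family, ParFam, and analyzed the first requirement. They compare the number $c_l$ of shallow trees with the number $d_l$ of all trees. For four variables and three unary operators they obtain $c_l/d_l\approx0.9799^l$. They also name a small parameter count as a reason for using only one hidden layer. However, $c_l$ includes every shallow tree regardless of the width and degrees it needs.

In this paper, we show that the two requirements are asymptotically incompatible. Expanding a formula into monomials can clearly be expensive. A lower bound must also exclude every other representation, including those that use cancellation, functional identities or custom base functions. Section 2.1 fixes the model, Section 2.2 treats one hidden layer, and Section 2.3 treats deeper networks.

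**Our Contributions.** All results concern exact representation of shallow trees with generic constants, a fixed number of variables, and the operators listed in the abstract.

1. Almost every tree needs exponentially many non-zero output coefficients. The hidden layer may have any width and degree, and may use any base functions $g$ for which $g'$ or $g'/g$ is piecewise the restriction of a meromorphic function on $\mathbb C$.
2. For the standard base functions, the worst-case cost has exponential rate exactly $2^{1/3}$. A subexponential budget covers only an exponentially small fraction of the shallow trees.
3. For the standard base functions, a second hidden layer lowers the cost to $2^{O(\sqrt l)}$ on an open set. No fixed number of layers makes the typical cost polynomial.

**Related work.** The closest work is the **tree count** of [1], which builds on Lample and Charton [2]. Bodini et al. [3] enumerate trees of bounded unary height. Morina et al. [4] study **deep versions of ParFam** and prove recovery results for representable laws. Yarotsky [5] shows that certain fixed-size networks with one transcendental layer satisfy polynomial constraints. These works do not give size lower bounds for typical representable formulas, and we know of no earlier superpolynomial bound of this kind for ParFam.

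From **circuit complexity** we take the fact that multiples of a multilinear polynomial cannot be sparser than the polynomial itself (see [6, 7]). We also use the Fourier argument for sign representations [8] and the constant-depth lower bound of Limaye, Srinivasan and Tavenas [9], in the form proved by Andrews and Forbes [10]. Iyer et al. [11] bound the rational degree of Boolean read-once formulas, a problem related to our Lemma 2.

The use of **monodromy** as an obstruction to representability is classical [12]. Our remaining tools are Ax's theorem [13], the truncation method for additive functionals of random trees [14], and a decomposition from parallel tree contraction [15].

## 2 Methods

We first define the cost of a tree and then state our bounds. The proofs are in the appendices.

### 2.1 ParFam and Its Cost

ParFam consists of the functions
$$f_\theta(x)=Q_{\rm out}\big(x,g_1(Q_1(x)),g_2(Q_2(x)),\dots\big),\qquad x\in\mathbb R^n,$$
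with finitely many *units* $g_j(Q_j)$. Each $Q$ is a quotient of real polynomials, whose coefficients form $\theta$. In a network with $h$ hidden layers, each quotient may depend on $x$ and on all units of earlier layers.

The *cost* of a network is its number of non-zero coefficients. It *represents* $f$ if it is defined, has non-vanishing denominators, and equals $f$ on some non-empty open set.

The *standard* base functions are $\sqrt{\cdot},\exp,\sin,\cos,\log$, where root and logarithm act on absolute values. We call $g$ *admissible* if, near every point outside a closed discrete set,
$$g'=H\qquad\text{or}\qquad g'=Hg$$
for some $H$ meromorphic on $\mathbb C$, which may depend on the point. This includes the standard functions, all meromorphic functions (such as the identity, $\tanh$, $\operatorname{erf}$ and $\Gamma$), all powers $|t|^\alpha$, $\arctan$, softplus and ReLU.

Fix $n\ge1$ and a set of $k$ standard unary operators that contains $\sqrt{\cdot}$ and $\exp$, as the set used in the benchmarks of [1] does. Trees have these unary nodes, the binary nodes $+,-,\cdot,/$, and the leaves $x_1,\dots,x_n$. The complexity $|T|$ is the number of internal nodes. A tree is *shallow* if no path from the root contains two unary nodes. Let $T_l$ be uniformly distributed on the $c_l$ shallow trees of complexity $l$.

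To include constants, we multiply the output of each node by a real weight and obtain a function $f_{T,w}$. Some such convention is needed: by Lemma 1, almost every unweighted shallow tree contains $x_1/(x_1-x_1)$ and is defined nowhere.

- Let $s_h(T)$ be the least $s$ such that, for a non-null set of weights $w$, a standard network with $h$ hidden layers and cost at most $s$ represents $f_{T,w}$.
- Define $s^*(T)$ likewise for one hidden layer, but allow all admissible base functions and count only the coefficients of $Q_{\rm out}$.

Thus $s^*\le s_1$, and a lower bound on any of these quantities holds for almost every $w$. The architecture and the base functions may depend on both $T$ and $w$. Implied constants may depend on $n$ and $k$.

### 2.2 The Cost of One Hidden Layer

Our main result shows that admissible base functions cannot make a typical formula cheap.

**Theorem 1.** *There is $c>0$ such that $\Pr\big[s^*(T_l)\ge2^{cl}\big]\to1$ as $l\to\infty$.*

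The proof is given in Appendix B. Analytic continuation changes the signs of the square roots in the target independently. This turns a small network into a quotient of two functions on a Boolean cube with few Fourier coefficients. A random tree, on the other hand, can simulate every parity of linearly many of these signs, and this forces exponentially many coefficients.

Consequently, any collection of admissible one-layer families that covers a fixed positive fraction of the shallow trees contains a family with $2^{\Omega(l)}$ parameters. A perfect architecture predictor in DL-ParFam [1] would not change this.

For the standard base functions we obtain sharper statements, proven in Appendix C.

**Theorem 2.** *(a) For shallow trees of complexity $l$,*
$$2^{\lfloor(l+1)/3\rfloor}\le\max_Ts_1(T)=O\big(l^n2^{l/3}\big).$$
*(b) There is $c>0$ such that $\Pr\big[s_1(T_l)\le2^{cl}\big]\le e^{-cl}$ for all large $l$.*

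By (a), the order of the exponent in Theorem 1 is optimal. By (b), standard networks of subexponential cost cover at most $e^{-cl}c_l$ shallow trees. The base in the estimate for $c_l/d_l$ therefore drops strictly once only these trees are counted.

### 2.3 Deep ParFam

Shallow trees contain no nested base functions, yet a second hidden layer helps to represent them.

**Theorem 3.** *Every shallow tree of complexity $l$ satisfies $s_2(T)\le2^{O(\sqrt l)}$.*

At a fixed depth, this improvement never reaches polynomial cost.

**Theorem 4.** *For all fixed $h$ and $a$, we have $\Pr\big[s_h(T_l)\le l^a\big]\to0$ as $l\to\infty$.*

The proofs are in Appendices D and E. Like the other results, Theorem 4 holds already for $n=1$, because the exponentials in the tree act as independent variables.

## 3 Discussion and Conclusion

For exact recovery with generic constants, one-layer ParFam attains the expressivity counted in [1] only with exponentially many parameters. A second layer is exponentially more economical on almost all of the trees that one layer can express.

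**Limitations.** Our results are asymptotic, and the constants $c$ obtained from the proofs are small. They do not conflict with the experiments of [1] on short formulas, and they do not address approximation or special values of the constants. Theorem 1 does not cover base functions such as $\arcsin t$ or $1+\sqrt t$. All bounds refer to the monomial parametrization that ParFam uses.

**Future Work.** For $h\ge2$, a large gap remains between Theorems 3 and 4. It is also open whether Theorem 1 extends to all algebraic base functions.

## A Preliminaries

### A.1 The top tree

A *terminal* of a shallow tree is a subtree with a unary root, or a leaf with no unary ancestor. Contracting each terminal to a point gives the binary *top tree*. Unless stated otherwise, nodes and subtrees refer to the top tree, while $|T|$ remains the full complexity.

Assign an indeterminate $z_v$ to each terminal $v$. The top tree computes $\Phi(z)=N/D$, where $(N,D)=(z_v,1)$ at a terminal and the operations $\pm$, $\cdot$, $/$ give, respectively,
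$$(N_1D_2\pm D_1N_2,\ D_1D_2),\qquad(N_1N_2,\ D_1D_2),\qquad(N_1D_2,\ D_1N_2).\tag{1}$$
By induction, $N$ and $D$ are non-zero multilinear polynomials with no common monomial. Hence no cancellation occurs in (1), and $\Phi$ is non-constant.

### A.2 Generic weights

Non-zero weights at binary nodes of the top tree can be pushed down to the terminals. This preserves null sets, so we set these weights to $1$.

We restrict all functions to the line through a point $x^0$ in the direction $t=x_1$. The *exponents* of $\exp R$, $\sin R$, $\cos R$ and $\log|R|$ are $R$, $iR$, $iR$ and $\log|R|$, respectively. A *seed* is a subtree equal to $x_1+\sqrt{x_1\cdot x_1+x_1}$. Its weighted radicand is a multiple of $t(t-a)$ for some $a$.

For almost every $(w,x^0)$ the following hold.

- **(G1)** All nodes, including those inside terminals, have finite non-zero values at $x^0$.
- **(G2)** The vector $z^0$ of terminal values at $x^0$ avoids any finitely many proper algebraic sets fixed in advance.
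- **(G3)** The number $a$ of a seed is non-zero, and it is neither a zero nor a pole of the argument of another terminal.
- **(G4)** No non-constant exponent of an $\exp$-terminal is, modulo constants, a $\mathbb Q$-linear combination of the exponents of other terminals.

Property (G1) follows by induction, and (G2) holds because each terminal has its own outer weight. For (G3) and (G4), fix everything except the weight of the last leaf of the seed, or of the root of the argument. Only countably many values of that weight fail.

By Fubini's theorem, for almost every $w$, every non-empty open set contains a segment $J$ in direction $x_1$ whose points almost all satisfy (G1)–(G4). We may therefore shrink $J$ as needed and choose the base point $x^0$ afterwards.

### A.3 Random trees

Write $\langle j\rangle=j+1$. The generating function of the terminals is
$$A(\xi)=n+k\big(1-\sqrt{1-16n\xi}\big)/8.$$
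That of the shallow trees satisfies $C=A+4\xi C^2$, so $C=(1-\sqrt{1-16\xi A})/(8\xi)$.

The series $16\xi A(\xi)$ has positive coefficients and exceeds $1$ at $1/(16n)$. So it equals $1$ at some $\rho<1/(16n)$, and this solution is simple and is the only one with $|\xi|\le\rho$. Singularity analysis [16] gives, as in [1, Theorem 1],
$$c_l\asymp\rho^{-l}\langle l\rangle^{-3/2}.\tag{2}$$

Draw independent symbols, choosing each binary operator with probability $1/8$ and each terminal $U$ with probability $8\rho^{|U|+1}$. Read them in preorder until a tree is complete. This produces the tree $U$ with probability $\pi(U)=8\rho^{|U|+1}$, and these probabilities sum to $8\rho C(\rho)=1$. Conditioning on complexity $l$, an event of probability $\asymp l^{-3/2}$, yields $T_l$.

**Lemma 1.** *Let $\tau$ be the number of nodes of the top tree of $T_l$. There is $\alpha>0$ such that, for every fixed shallow tree $U$ and $\eta>0$, with probability $1-e^{-\Omega(l)}$ we have $\tau\ge\alpha l$, and the number of subtrees equal to $U$ is within $\eta\tau$ of $\pi(U)\tau$. The same holds for trees with independently marked nodes.*

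*Proof.* The complexity of a symbol has an exponential moment, since $\rho<1/(16n)$. For small $\alpha$, the first $\lceil\alpha l\rceil$ symbols therefore have total complexity below $l$ with probability $1-e^{-\Omega(l)}$.

Subtrees equal to $U$ correspond to occurrences of its preorder word. Apply the bounded differences inequality to their number in each prefix of length between $\alpha l$ and $2l+1$. The union bound and the conditioning cost only a polynomial factor. ∎

## B Proof of Theorem 1

Let $\Sigma$ be a set of $m\ge1$ seeds. A *branch node* is a node both of whose child subtrees contain a member of $\Sigma$. A *switch* consists of three consecutive nodes on an upward path that act on the incoming value $\zeta$ as $\zeta+(\cdot)$, $(\cdot)/\zeta$ and $\zeta+(\cdot)$. We call $\Sigma$ *spread* if a switch lies strictly between every branch node and the next branch node above it.

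For $\varepsilon\in\{\pm1\}^\Sigma$, let $z^\varepsilon$ arise from $z$ by multiplying the square-root terminal of seed $i$ by $\varepsilon_i$. For $S\subseteq\Sigma$, put $\chi_S(\varepsilon)=\prod_{i\in S}\varepsilon_i$.

### B.1 Spread sets simulate parities

**Lemma 2.** *Let $\Sigma$ be spread, and let $\mathcal A$ be a family of subsets of $\Sigma$ with $|\mathcal A|^2<2^m$. For $z$ outside a proper algebraic set, the system*
$$P(\varepsilon)=\Phi(z^\varepsilon)Q(\varepsilon)\quad\text{for all }\varepsilon\tag{3}$$
*has no non-zero solution with $P,Q\in\operatorname{span}_{\mathbb C}\{\chi_S:S\in\mathcal A\}$.*

*Proof.* Choose $R\subseteq\Sigma$ that is not a symmetric difference of two members of $\mathcal A$. Call a complex vector $z$ *regular* if all nodes have finite non-zero values at all $z^\varepsilon$. The regular vectors form a dense Zariski-open set. It suffices to find one regular $z$ for which (3) has only the zero solution, since a maximal minor of this linear system is then a non-zero rational function of $z$.

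For a node $v$, let $\Phi_v$ be the function computed by its subtree. Let $Z_v$ be the closure of the set of maps $\varepsilon\mapsto\Phi_v(z^\varepsilon)$ with $z$ regular, taken among maps into the Riemann sphere.

Siblings use disjoint variables. Their elements can therefore be combined by the operation of the parent whenever no indeterminate form occurs. If a subtree contains no member of $\Sigma$, its set $Z_v$ contains all constants. Thus each non-branch node above a member of $\Sigma$ can be made to apply some Möbius map.

A switch of such nodes can apply every map $c_3+c_2/(\zeta+c_1)$ with $c_2\ne0$. These maps are dense in the Möbius group, so by closedness a path containing a switch can apply every Möbius map.

Let $\chi_v$ be the product of the $\varepsilon_i$ over the seeds $i\in R$ in the subtree of $v$. We prove two claims together, from the bottom up.

1. If $v$ is a child of a branch node, then $\pm\chi_v\in Z_v$.
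2. If $u$ is a branch node, there are a finite-valued $\psi\in Z_u$ and $b\in\mathbb C$ such that $\psi(\varepsilon)=b$ exactly when $\chi_u(\varepsilon)=1$.

For claim 2, apply claim 1 to the children $v,v'$ of $u$. At a sum or difference, take $\psi=\chi_v-\chi_{v'}$ and $b=0$. At a product or quotient, take $\psi=\chi_v\chi_{v'}$ and $b=1$.

For claim 1, suppose first that the subtree of $v$ contains a single member $i$ of $\Sigma$. That seed produces $\pm1$ and $\pm\varepsilon_i$. With siblings set to $0$ or $1$, the nodes above it act as $\pm\zeta$ or $1/\zeta$, which proves the claim. Otherwise, let $u$ be the highest branch node below $v$. The path from $u$ to $v$ contains a switch, so $Z_v$ contains
$$\pm\Big(\frac2{1+j(\psi-b)}-1\Big)\longrightarrow\pm\chi_u=\pm\chi_v\qquad(j\to\infty).$$

Now pass from the highest branch node to the root. If $m=1$, start instead from the seed, with $\psi=\chi_R$ and $b=1$. Some Möbius image of $\psi$ lies in $Z_{\rm root}$. Undo this Möbius map, subtract $b$, and multiply by a large constant. The result has modulus below $1$ where $\chi_R=1$ and above $1$ elsewhere. This is an open condition, so there are a regular $z$ and $b_1,\dots,b_4\in\mathbb C$ with
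$$\chi_R(\varepsilon)\big(|b_1\Phi(z^\varepsilon)+b_2|^2-|b_3\Phi(z^\varepsilon)+b_4|^2\big)>0\quad\text{for all }\varepsilon.$$

A non-zero solution of (3) has $Q\not\equiv0$. Multiplying by $|Q(\varepsilon)|^2$ and summing gives
$$\sum_\varepsilon\chi_R\big(|b_1P+b_2Q|^2-|b_3P+b_4Q|^2\big)>0.$$
But the bracket is a linear combination of characters $\chi_{S\triangle S'}$ with $S,S'\in\mathcal A$, all orthogonal to $\chi_R$. This is a contradiction. ∎

### B.2 From networks to the cube

**Lemma 3.** *If $T$ has a spread set of $m$ seeds, then $s^*(T)\ge2^{m/2}$.*

*Proof.* Include in (G2) the irregular vectors and the algebraic sets of Lemma 2 for all $\mathcal A$. Suppose a network represents $f_{T,w}$, and its output $p/q$ has $s$ non-zero coefficients. Then $pD=qN$ on $J$.

Shrink $J$ so that every unit $u=g_j(Q_j(t))$ satisfies $u'=\omega$ or $u'=\omega u$, with $\omega=H(Q_j)Q_j'$ analytic on $J$. For constant $Q_j$, take $\omega=0$. All the functions $\omega$ are single-valued and holomorphic outside a closed countable set $E\subset\mathbb C$. Add to $E$ the zeros and poles of the arguments of the terminals. Continuation along a loop in $\mathbb C\setminus E$ changes a unit into $u+\oint\omega$ or $u\exp\oint\omega$, respectively.

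For seed $i$, choose a loop $\gamma_i$ in $\mathbb C\setminus E$ that runs from the base point to a small circle around $a_i$, follows the circle once, and returns along the same path. It exists because $E$ is countable. By (G3), it negates the square root of seed $i$ and fixes all other terminals.

For $\kappa\in\mathbb Z^m$, continue the identity $pD=qN$ along $\gamma_1^{\kappa_1}\cdots\gamma_m^{\kappa_m}$ and evaluate at the base point. This gives
$$p(\kappa)=\Phi\big((z^0)^{\varepsilon(\kappa)}\big)\,q(\kappa),\qquad\varepsilon_i(\kappa)=(-1)^{\kappa_i},\qquad q(0)\ne0.$$
Each monomial of $p$ or $q$ contributes a polynomial in $\kappa$ times a single exponential $\beta^\kappa$, with $\beta\in(\mathbb C^*)^m$. Hence at most $s$ values of $\beta$ occur.

The functions $\kappa^e\beta^\kappa$, for multi-indices $e$, are linearly independent on $\mathbb Z^m$. Choose one, $\kappa^e\beta_0^\kappa$, that occurs in $q$. Keep only the terms of the form $\kappa^e\beta_0^\kappa\chi_S(\varepsilon(\kappa))$ with $S\subseteq\Sigma$. This projection commutes with multiplication by any function of $\varepsilon(\kappa)$. The retained coefficients therefore form a non-zero solution of (3) at $z^0$ with $|\mathcal A|\le s$. Lemma 2 gives $s^2\ge2^m$. ∎

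### B.3 Random trees have large spread sets

The next lemma and Lemma 3 together prove Theorem 1.

**Lemma 4.** *There is $c>0$ such that, with probability tending to $1$, the tree $T_l$ has a spread set of at least $cl$ seeds.*

*Proof.* Mark each node independently with a small probability $\mu$, and call a seed marked if its root is.

A *conflict at $v$* is a pair of binary nodes $v,u$, with $u$ a proper descendant of $v$ and no switch strictly between them. It has three associated subtrees: the two child subtrees of $u$, and the child subtree of $v$ not containing $u$. The conflict is *active* if all three contain a marked seed.

For every active conflict, discard the marked seeds in its subtree of least complexity, breaking ties by a fixed rule. The remaining marked seeds are spread. Indeed, two consecutive branch nodes without a switch would form an active conflict none of whose subtrees was emptied.

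For a marked tree $U$, let $\varphi(U)$ count the seeds discarded by conflicts at its root, with multiplicity. The total loss is at most the sum of $\varphi$ over all subtrees.

*Step 1: paths without a switch.* A path with $r$ interior nodes is described by $r$ sibling trees and a word of length $r$ over eight letters, which record operator and side. The fraction of words without a switch is at most $(1-8^{-3})^{\lfloor r/3\rfloor}=O(\vartheta^r)$, with $\vartheta<1$.

Let $e_i$ count such paths of total complexity $i$, and let $U_1,U_2,\dots$ be independent with law $\pi$. If $\sum_{j\le r}\langle|U_j|\rangle=i$, some summand is at least $i/r$. Conditioning on the others and using (2) bounds the probability of this event by $O(r(i/r)^{-3/2})$. Since also $e_0=1$,
$$e_i\rho^i\lesssim\sum_{r\ge1}\vartheta^rr^{5/2}\langle i\rangle^{-3/2}\lesssim\langle i\rangle^{-3/2}.$$

*Step 2: the loss at one node.* Consider a conflict whose subtrees have complexities $j_1\le j_2\le j_3$. Its expected loss is at most
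$$\mu j_1\min(1,\mu j_2)\le\mu^{5/4}j_1j_2^{1/4}.$$
By (2) and Step 1,
$$\mathbb E\varphi(T_j)\lesssim\mu^{5/4}j^{3/2}\sum_{\substack{i+j_1+j_2+j_3=j-2\\ j_1\le j_2\le j_3}}\langle i\rangle^{-3/2}\langle j_1\rangle^{-1/2}\langle j_2\rangle^{-5/4}\langle j_3\rangle^{-3/2}.$$
For fixed $j_1,j_2$, the value $i+j_3$ is fixed and at least $(j-2)/3$. The sum over $i,j_3$ is therefore $O(j^{-3/2})$. Summing next over $j_1\le j_2$ gives
$$\mathbb E\varphi(T_j)\lesssim\mu^{5/4}\sum_{j_2\le j}\langle j_2\rangle^{-3/4}\lesssim\mu^{5/4}\langle j\rangle^{1/4}.\tag{4}$$

*Step 3: the total loss.* By (2) and (4), the mean of $\varphi$ under the marked law $\pi$ is $O(\mu^{5/4})$. Let $\pi_0$ be the probability of the seed under $\pi$. Fix $\mu$ so small that this mean is at most $\pi_0\mu/8$.

Fix a cutoff $j_0$. By Lemma 1, with probability tending to $1$, there are at least $3\pi_0\mu\tau/4$ marked seeds, and subtrees of complexity at most $j_0$ lose at most $\pi_0\mu\tau/4$ of them.

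A given tree of complexity $j$ can be extended to one of complexity $l$ in at most $\langle l-j\rangle c_{l-j}$ ways, as one sees by replacing it with a leaf. The expected loss from subtrees of complexity above $j_0$ is therefore
$$\lesssim l^{3/2}\sum_{j_0<j\le l}\langle l-j\rangle^{-1/2}j^{-5/4}\lesssim l\,j_0^{-1/4}+l^{3/4}.$$
By Markov's inequality, this loss exceeds $\pi_0\mu\alpha l/4$ with probability $O(j_0^{-1/4})+o(1)$. Outside these exceptional events, at least $\pi_0\mu\alpha l/4$ seeds remain. This bound does not depend on $j_0$, which was arbitrary. ∎

## C Proof of Theorem 2

We use **Ax's theorem** [13]: if $r\ge1$ analytic germs $a_1(t),\dots,a_r(t)$ are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(a_1,\dots,a_r,e^{a_1},\dots,e^{a_r})$ has transcendence degree at least $r+1$ over $\mathbb C$.

### C.1 The lower bounds

Let $y$ list the $\exp$-terminals that are non-constant on $J$. Let $\nu$ and $\delta$ be the numbers of monomials of $N$ and $D$ as polynomials in $y$. We show that a standard one-layer representation $p/q$ has cost $s\ge\nu$.

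Consider the exponents of all units and terminals, modulo constants. Choose a $\mathbb Z$-basis $R_j$ of the group generated by those coming from $\exp$. Choose $\mathbb Q$-bases among the trigonometric exponents and among the logarithmic ones. The three lists are jointly independent. Imaginary parts separate the trigonometric exponents. The derivative of a non-constant combination of logarithms has a non-zero residue, while the derivative of a rational function has none.

By Ax's theorem, $t$, the exponentials of the first two lists, and the logarithms of the third are algebraically independent. Hence the $e^{R_j}$ are algebraically independent over the field $K$ generated over $\mathbb C(t)$ by all root, logarithm, sine and cosine units and terminals.

Thus $p$ and $q$ are Laurent polynomials in the $e^{R_j}$ over $K$, with at most $s$ terms. By (G4), the $y$ are constant multiples of multiplicatively independent monomials. Split $pD=qN$ according to the cosets of the group these monomials generate, and take a coset that meets the support of $q$. We obtain
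$$\tilde pD=\tilde qN\quad\text{in }K[y^{\pm1}],$$
where $\tilde q\ne0$ and $\tilde p$ has at most $s$ terms. By (G2), no coefficient of $N$ or $D$ vanishes in $K$, for the tree or for any subtree.

The polynomials $N$ and $D$ are coprime in this ring, by induction on (1). For example, an irreducible factor of $D_1$ divides neither $N_1$ nor, since the variables are disjoint, $N_2$ or $D_2$. So it divides none of the numerators in (1). The other factors of the denominators are treated in the same way.

It follows that $N$ divides $\tilde p\neq0$. The Newton polytope of $\tilde p$ then has that of $N$ as a Minkowski summand, and so has at least as many vertices. All $\nu$ monomials of the multilinear polynomial $N$ are vertices. Hence $s\ge\nu$.

For (a), multiply $m=\lfloor(l+1)/3\rfloor$ copies of $x_1+\exp x_1$ and $l+1-3m$ copies of $x_1$. This tree has complexity $l$ and $\nu=2^m$.

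For (b), the absence of cancellation in (1) gives
$$\min(\nu,\delta)\ge\min(\nu_1,\delta_1)\min(\nu_2,\delta_2).$$
The minimum equals $2$ for $(x_1+\exp x_1)/(x_1+\exp x_1)$. By Lemma 1, with probability $1-e^{-\Omega(l)}$, this subtree has $\Omega(l)$ occurrences, which are necessarily disjoint. ∎

### C.2 The upper bound

Make every unary terminal a unit, and output $N/D$. Regard $N$ and $D$ as polynomials in the units. Their coefficients, like the polynomials of the first layer, have at most $(l+2)^n$ monomials in $x$. It remains to show that $N$ and $D$ each have at most $\lambda^{l+1}$ monomials in the units, where $\lambda=2^{1/3}$.

In this subsection, let $\nu,\delta,u$ be the sizes of the supports of $N$, of $D$ and of their union, each divided by $\lambda^{|T|+1}$. The exponent $|T|+1$ is additive over the two children. We always have $\max(\nu,\delta)\le u\le\nu+\delta$ and $u\le u_1u_2$. A product has $(\nu,\delta)=(\nu_1\nu_2,\delta_1\delta_2)$, and a quotient has $(\nu,\delta)=(\nu_1\delta_2,\delta_1\nu_2)$. A sum or difference has
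$$\delta=\delta_1\delta_2,\qquad\nu\le\nu_1\delta_2+\delta_1\nu_2,\qquad u\le u_1\delta_2+\delta_1u_2-\delta_1\delta_2.$$
The last bound is non-decreasing in each variable as long as $\delta_i\le u_i$.

We claim that every tree has one of five types.

| Type | Conditions |
|---|---|
| I | $u\le\lambda^{-1}$ |
| II | $\nu\le\lambda^{-2}$, $\delta\le\lambda^{-2}$ |
| III | $u\le1$, $\delta\le1/2$ |
| IV | $\nu\le\lambda^{-1}$, $\delta\le\lambda^{-4}$ |
| V | $\nu+\delta\le3\lambda^{-5}$, $\delta\le\lambda^{-2}$ |

Leaves have type I, and unary terminals have type II. Substituting into the rules above gives the following, for either order of the children.

- Under any operation, I combined with I, III or V gives I.
- Among the remaining sums and differences, (II, II) gives IV, and all others give III.
- Among the remaining products and quotients, (I, II), (III, III) and (III, IV) give III, and all others give V.

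This proves the claim. Every type has $\nu,\delta\le1$. ∎

## D Proof of Theorem 3

We use the decomposition of [15]. Put $B=\lceil\sqrt{l+1}\rceil$, and give a node whose subtree has $L$ terminals the *rank* $\lceil L/B\rceil$. The rank $r$ of a binary node and the ranks of its children satisfy $r\ge r_1+r_2-1$. Call the node *critical* if $r>\max(r_1,r_2)$. By induction, a subtree of rank $r$ has at most $\max(0,2r-3)$ critical nodes.

Removing the critical nodes therefore leaves $O(B)$ pieces. A non-critical node of rank $r\ge2$ has children of ranks $r$ and $1$. So each piece is either a subtree of rank $1$, or a path of constant rank with subtrees of rank $1$ attached, ending above one critical node. In both cases it contains at most $B$ terminals.

By (1), a piece of the first kind produces a pair $(N,D)$. A piece of the second kind acts on such a pair by a $2\times2$ matrix. Each entry $a$ is a multilinear polynomial in at most $B$ terminals.

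Compute the unary terminals in the first layer, at polynomial cost. In the second layer, compute $\sqrt{|a|}$ for each entry, at cost at most $2^B+1$. On a small open set, the square of this unit is $\pm a$ with a fixed sign. The final $N$ and $D$ are multilinear in the $O(B)$ entries, so the output costs $2^{O(B)}$. ∎

## E Proof of Theorem 4

Let $\mathrm{IMM}_{r,d}$ be the $(1,1)$ entry of a product of $d$ generic $r\times r$ matrices. We use the following result of [9, 10].

> For each $\Delta$ there is $\eta>0$ such that, for every sufficiently large fixed $d$ and all large $r$, $\mathrm{IMM}_{r,d}$ is not in the closure $X$ of the forms of degree $d$ computed by complex arithmetic circuits of depth $\Delta$, unbounded fan-in, and size at most $r^{d^\eta}$.

These forms are a constructible set, so $X$ is algebraic.

For $d$ a power of two, repeated halving computes $\mathrm{IMM}_{r,d}$ by a binary formula of depth $O(\log d\log r)$. Give each leaf its own variable and call the result $F$. It is homogeneous of degree $d$.

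### E.1 Random trees contain $F$

Say that a tree *contains* a formula $G$ with distinct leaf variables if the following holds. The variables can be identified with a set $Y$ of terminals $\exp x_1$ so that, along a sequence of complex values for the other terminals, the coefficient vectors converge projectively:
$$[N:D]\to[b_1G+b_2:b_3G+b_4],\qquad b_1b_4\ne b_2b_3.$$
As in Lemma 2, this property passes from a subtree to the whole tree. Moreover, if $U$ contains $G$, then $x_1+x_1/(U+x_1)$ has $[G:1]$ itself as such a limit.

Let $q(G)$ be the probability under $\pi$ of containing $G$. The trees $x_1+x_1/(U+x_1)$ with $U$ containing $G$ have total probability $\sigma q(G)$, where $\sigma=8^{-3}\pi(x_1)^3$.

Let $G$ be the sum or product of $G_1$ and $G_2$. Put $q=q(G)$ and $q_*=\min_iq(G_i)$. A tree contains $G$ if a child subtree does. It also contains $G$ if neither does, the root has the right operator, and the children have the above form for $G_1$ and $G_2$. Hence
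$$q\ge\tfrac12(2q-q^2)+\tfrac18(\sigma q_*-q)_+^2,$$
which implies $q\ge\sigma q_*/3$. A single variable has $q\ge\pi(\exp x_1)$, so $q(F)\ge e^{-O(\log d\log r)}$.

Take $r=\lfloor l^{c/\log d}\rfloor$ with a small $c>0$ independent of $d$. Then $q(F)\ge l^{-1/10}$ for large $l$. By (2), complexity above $l^{1/4}$ has probability $O(l^{-1/8})$. So a block of $\lceil2l^{1/4}\rceil+1$ symbols begins with a tree containing $F$ with probability at least $l^{-1/10}/2$.

The first $\alpha l$ symbols include $\Omega(l^{3/4})$ disjoint blocks. All of them fail with probability $\exp(-\Omega(l^{13/20}))$, which remains negligible after conditioning on complexity $l$. By Lemma 1, $T_l$ contains $F$ with probability tending to $1$.

Fix such a tree. Compose $\Phi$ with the inverse of the limiting Möbius map to obtain $\Psi=N'/D'$. Let $\Psi_z$ be the degree-$d$ part of the Taylor expansion of $\Psi$ at $z$ in the variables $Y$, with these variables then identified as in $\mathrm{IMM}_{r,d}$. Its coefficients are rational in $z$, and it tends to $\mathrm{IMM}_{r,d}$ along a sequence of points. Therefore
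$$\{z:D'(z)=0\text{ or }\Psi_z\in X\}$$
is a proper algebraic set. By (G2), $\Psi_{z^0}$ is defined and lies outside $X$.

### E.2 From networks to circuits

Suppose a standard network with $h$ hidden layers and cost $s$ represents $f_{T,w}$. It has at most $s$ units. Shrink $J$ so that all units are analytic and all arguments of roots and logarithms have constant sign, omitting roots that vanish identically.

List the terminals outside $Y$, then those in $Y$, and then the units layer by layer. Each item with an exponent $a$ gives a pair $(a,e^a)$. One member of the pair is a rational function of $t$ and of earlier layers. Call the other member its *new value*: this is $a$ for a logarithm and $e^a$ otherwise.

Call a pair *free* if $a$ is $\mathbb Q$-linearly independent of the preceding exponents modulo constants. By (G4), the pairs of $Y$ are free. Every other pair is either free or satisfies
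$$a=b+\sum_j\beta_ja_j,\qquad e^a=e^b\prod_j(e^{a_j})^{\beta_j},\qquad b\in\mathbb C,\ \beta_j\in\mathbb Q,$$
where $j$ ranges over earlier free pairs and the powers are suitable branches.

Treat $t$ and the new values of the free pairs as inputs. The terminals and the network output are then computed by a circuit of depth $O(h)$ and size $(s+l)^{O(1)}$. Its gates are affine combinations, products and rational powers, all analytic at their values at the base point.

All values in this circuit are algebraic over the inputs. By Ax's theorem, the inputs are therefore algebraically independent functions of $t$. The difference between the network output and $\Phi$ of the terminals is an algebraic function of the inputs, and it vanishes along $J$. If it were non-zero, the constant term of its minimal polynomial, with denominators cleared, would give an algebraic relation among the inputs. So it vanishes identically.

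Fix all inputs outside $Y$ at their base values. The other terminals precede $Y$ in the list, so they stay fixed. With a few more gates, the circuit computes $\Psi$ near $z^0$ as a function of $Y$.

Replace each power gate by its Taylor polynomial of degree $d$ at the base value. This preserves the expansion up to degree $d$. For $l\ge d$, the result is an arithmetic circuit of depth $O(h)$ whose size and degree are $(s+l)^{O(h)}$. Interpolation extracts the homogeneous part of degree $d$. Thus $\Psi_{z^0}$ has a circuit of depth $\Delta$ and size $(s+l)^{C_h}$, with $\Delta$ and $C_h$ independent of $d$.

Use this $\Delta$ in the definition of $X$. Since $\Psi_{z^0}\notin X$,
$$(s+l)^{C_h}>r^{d^\eta}=l^{(c+o(1))d^\eta/\log d}.$$
Choosing $d$ large makes $s$ exceed any prescribed power of $l$ for all large $l$. ∎
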